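\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Mix}{\mathrm{Mix}}
\newcommand{\DAT}{\mathrm{DAT}}

\title{MixUp and Directional Adversarial Training\\ Have the Same Loss Landscape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Archambault, Mao, Guo and Zhang proved that, at each fixed parameter, the losses of MixUp and directional adversarial training (DAT) agree as the number $K$ of synthesized examples grows. They left open whether the two schemes have nearly the same landscapes and solutions. In this work, we prove that they do for every network of finite VC capacity, with no bound on the weights or on the loss. Each network of moderate loss under one scheme has a counterpart in the same architecture, with nearly the same predictions, that does nearly as well under the other. For ReLU networks with cross-entropy loss and Beta policies, the error decays as a power of $K$. We show that the exponent must depend on the architecture, and that the decay can be logarithmic when exponential units are allowed. We also show that the landscapes need not be close parameter by parameter, and that their common limit need not be the problem of minimizing the expected loss over the parameters.
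\end{abstract}

\section{Introduction}

Large neural networks are commonly regularized by training them on synthesized examples. In MixUp \cite{mixup}, such an example is a convex combination of two inputs, and its target is the same combination of their labels. Husz\'ar \cite{huszar} observed that the expected loss is unchanged if one keeps a single label and adjusts the mixing distribution.

Archambault, Mao, Guo and Zhang \cite{dat} (see also \cite{thesis}) call the single-label scheme \emph{directional adversarial training}, or DAT. Their main result identifies the DAT family with a generalization of MixUp, called Untied MixUp. Corresponding schemes have equal expected losses, and at each fixed parameter $\theta$, the difference between their losses on $K$ synthesized examples tends to zero in probability.

Training, however, chooses $\theta$ after the examples are drawn, so a statement about fixed $\theta$ does not describe its outcome. It is suggested in \cite{dat}, without proof, that the two optimization problems also have nearly equal landscapes and solutions. This leaves two questions.
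\begin{enumerate}
\item Is this true for a network with unconstrained weights and an unbounded loss such as cross-entropy, and in what sense?
\item How fast do the two problems approach each other?
\end{enumerate}

The obvious reading of Question 1, convergence uniformly in $\theta$, fails already for logistic regression. We show that the answer becomes positive when the landscapes are drawn over the functions that the network computes. Both then converge almost surely to one limit, and their optimal values and solutions converge with them (Theorem \ref{thm:main}). The convergence theorems of \cite{dat} are the special case in which the parameter set is a single point.

Our answer to Question 2 is summarized in Table \ref{tab}. Its main part is a polynomial rate for ReLU networks with arbitrary weights (Theorem \ref{thm:poly}). The difficulty is that a network can hide an enormous loss in a region that one scheme has sampled and the other has not. We remove such regions without leaving the architecture.

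\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
model & distance between landscapes & limitation\\
\hline\hline
finite capacity & tends to $0$ & can be $\Omega(1/\log K)$\\
\hline
piecewise polynomial, e.g.\ ReLU & at most $K^{-c}$ & no universal $c>0$\\
\hline
with a trainable output floor & $O(\sqrt{V/K}\,\log K)$ & exponent $1/2$ is optimal\\
\hline
\end{tabular}
\caption{The relationship between MixUp and DAT. Here $V$ is a VC dimension.}
\label{tab}
\end{table}

Later work on MixUp has mostly studied the expected loss, through expansions \cite{carratino,zhang21} or through its optimal classifier \cite{chidambaram}. Minimizers of a sampled MixUp loss are analyzed in \cite{oh} for linear models on Gaussian data. Outside MixUp, the closest work we know is that of Telgarsky, Dud\'ik and Schapire \cite{tds}. For linear classes, they use convex duality to prove that unconstrained empirical minimizers converge in the $L^1$ distance between predicted probabilities. We adopt this distance, but have no convexity. Rates for networks under the logistic loss are usually obtained after bounding the outputs (see, e.g., \cite{zsz}).

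Our notion of closeness is a variant of the epigraphical distance of \cite{attouch}. The proof of Theorem \ref{thm:main} follows the classical strategy of compactifying the model and truncating the loss (cf.\ \cite{kw,artstein}). That strategy gives no rate, and the main new argument is the one behind Lemma \ref{lem:repair}.

All proofs not given in the text are in the Supplementary Materials.

\section{MixUp and DAT as Optimization Problems}

\subsection{Classification Models of Finite Capacity}

Let $\cD\subset\R^n$ be a finite training set, let $\cY$ be a finite set of at least two labels, and let $t(x)$ be the label of $x\in\cD$. Predictions lie in a compact subset $\cZ$ of a Euclidean space, and a \emph{predictor} is a Borel map $G:\R^n\to\cZ$. A \emph{model} is a family of predictors $F_\theta$, jointly Borel in the parameter and the input, where $\theta$ ranges over a Borel set $\Theta\subseteq\R^p$. The case of most interest is $\Theta=\R^p$.

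Let $\varphi(y)$ be the training target of label $y$, and write $\ell_y(z):=\ell(z,\varphi(y))$ for the loss of prediction $z$. As in \cite{dat}, the loss is target-linear, which we need only in the form
\[
\ell\big(z,\gamma\varphi(y)+\overline\gamma\varphi(y')\big)=\gamma\ell_y(z)+\overline\gamma\ell_{y'}(z),\qquad \gamma\in[0,1].
\]
Here $\overline\gamma:=1-\gamma$ and $0\cdot\infty:=0$. We assume that each $\ell_y:\cZ\to[0,\infty]$ is continuous. This covers the cross-entropy loss $-\log z_y$ on the probability simplex. After adding $1$, it also covers the negative-cosine loss on the unit sphere.

A \emph{training case} is a triple $\omega=(x,x',\lambda)\in\Omega:=\cD\times\cD\times[0,1]$. Its input, its reversal, and the loss of $G$ on it are
\[
u(\omega):=\lambda x+\overline\lambda x',\qquad \omega^*:=(x',x,\overline\lambda),\qquad g_G(\omega):=\ell_{t(x)}\big(G(u(\omega))\big).
\]
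We write $g_\theta$ for $g_{F_\theta}$, $\nu(g)$ for $\int g\,d\nu$, and $a\wedge b$ for $\min(a,b)$.

We say that a model has \emph{finite capacity} if the two set families
\[
\mathcal A:=\big\{\{\omega:g_\theta(\omega)>s\}\big\}_{\theta,s}
\qquad\text{and}\qquad
\big\{\{u:F_\theta(u)_i>s\}\big\}_{\theta,i,s}
\]
have finite VC dimension. We let $V\ge1$ bound the VC dimension of $\mathcal A$. Every family of sets definable in the real field with exponentiation has finite VC dimension \cite{wilkie,laskowski}. Thus, under either loss above, any fixed architecture built from arithmetic, roots, maxima, $\exp$ and $\log$ has finite capacity. This includes ReLU, sigmoid and attention networks.

\subsection{Untied MixUp and DAT}

An \emph{Untied MixUp} scheme consists of a distribution $\mu$ on $\Omega$ and a Borel weighting function $\gamma:\Omega\to[0,1]$. It draws $\omega_1,\omega_2,\ldots$ i.i.d.\ from $\mu$. On a case $\omega$, it trains the input $u(\omega)$ with the target $\gamma(\omega)\varphi(t(x))+\overline{\gamma(\omega)}\varphi(t(x'))$. Since $u(\omega^*)=u(\omega)$, its overall loss is
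\[
\cL^\Mix_K(\theta)=\nu^\Mix_K(g_\theta),\qquad
\nu^\Mix_K:=\frac1K\sum_{k=1}^K\xi_{\omega_k},\qquad
\xi_\omega:=\gamma(\omega)\delta_\omega+\overline{\gamma(\omega)}\delta_{\omega^*}.
\]
Standard MixUp is the choice $\gamma(\omega)=\lambda$.

The corresponding \emph{DAT} scheme draws $\omega_1',\omega_2',\ldots$ i.i.d.\ from $\nu:=\int\xi_\omega\,\mu(d\omega)$ and keeps the label of the first example. Its overall loss is
\[
\cL^\DAT_K(\theta)=\nu^\DAT_K(g_\theta),\qquad \nu^\DAT_K:=\frac1K\sum_{k=1}^K\delta_{\omega'_k}.
\]
The two runs may be independent or coupled in any way. We write $\nu_K$ and $\cL_K$ in statements that hold for each scheme.

In \cite{dat}, $\mu=Q\times P^\Mix$ for a symmetric pair distribution $Q$, and $\gamma$ depends only on $\lambda$. Then $\nu=Q\times P^\DAT$ with
\[
P^\DAT(\lambda)=\gamma(\lambda)P^\Mix(\lambda)+\overline{\gamma(\overline\lambda)}\,P^\Mix(\overline\lambda).
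\]
Every pair of schemes matched in \cite{dat} satisfies this relation. Our setting also allows an asymmetric $Q$ and a separate policy for each pair.

\subsection{Loss Landscapes}

Fix any \emph{test distribution} $\pi$ on $\R^n$. Let $\rho$ be the average of $\pi$ and the law of $u(\omega)$ under $\nu$, and define
\[
d(G,G'):=\int\|G(u)-G'(u)\|_1\,\rho(du).
\]
Predictors that are close in $d$ thus nearly agree both on synthesized inputs and on test inputs. Let $\cH$ be the closure of $\{F_\theta:\theta\in\Theta\}$ in $L^1(\rho)$. It is typically larger than the model \cite{petersen}. For $G\in\cH$ and $M>0$, define the expected loss and its truncation by
\[
\cL(G):=\nu(g_G),\qquad \cL^{[M]}(G):=\nu(g_G\wedge M).
\]

\begin{lem}\label{lem:basic}
Suppose that the model has finite capacity, and let $\Delta_K:=\sup_{A\in\mathcal A}|\nu_K(A)-\nu(A)|$.
\begin{enumerate}
\item[(a)] $\cH$ is compact, each $\cL^{[M]}$ is continuous on $\cH$, and $\cL$ is lower semicontinuous.
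\item[(b)] For a universal constant $C_0$ and all $s>0$, we have $\Pr[\Delta_K>C_0\sqrt{V/K}+s]\le e^{-2Ks^2}$. Moreover, for all $\theta$ and $M$,
\[
\big|\nu_K(g_\theta\wedge M)-\cL^{[M]}(F_\theta)\big|\le M\Delta_K.
\]
\item[(c)] For each $G\in\cH$ there is a deterministic sequence $\theta_j$ with $d(F_{\theta_j},G)\to0$ such that, almost surely, $g_{\theta_j}\to g_G$ at every atom of every $\nu_K$.
\end{enumerate}
\end{lem}

A \emph{landscape} is a set of pairs (predictor, loss value). We consider
\[
\cE^\Mix_K:=\{(F_\theta,\cL^\Mix_K(\theta))\}_{\theta\in\Theta},\quad
\cE^\DAT_K:=\{(F_\theta,\cL^\DAT_K(\theta))\}_{\theta\in\Theta},\quad
\cE:=\{(G,\cL(G))\}_{G\in\cH}.
\]
Two landscapes are \emph{$\epsilon$-close} if, whenever one of them contains $(G,s)$ with $s\le1/\epsilon$, the other contains some $(G',s')$ with
\[
d(G,G')\le\epsilon\qquad\text{and}\qquad s'\le s+\epsilon.
\]
This compares all sublevel sets up to height $1/\epsilon$ at once. In particular, it controls optimal values and solutions.

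\begin{lem}\label{lem:close}
(a) If $\epsilon\le1/2$, two landscapes that are $\epsilon$-close to a third are $2\epsilon$-close to each other.

(b) Let two $\epsilon$-close landscapes have infimal losses $v$ and $v'$. Let $\eta\ge0$ and suppose that $v+\eta+\epsilon<1/\epsilon$. Then $|v-v'|\le\epsilon$, and every $\eta$-optimal predictor of the first is within distance $\epsilon$ of an $(\eta+2\epsilon)$-optimal predictor of the second.
\end{lem}

\subsection{Relationship between the Landscapes of MixUp and DAT}

We can now answer Question 1.

\begin{thm}\label{thm:main}
Consider any model of finite capacity, any Untied MixUp scheme with its corresponding DAT scheme, and any test distribution. Almost surely, for every $\epsilon>0$, the landscapes $\cE^\Mix_K$, $\cE^\DAT_K$ and $\cE$ are pairwise $\epsilon$-close for all sufficiently large $K$.

If $v:=\min_{\cH}\cL$ is finite, then almost surely, for both schemes, $\inf_\theta\cL_K(\theta)\to v$, and
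\[
d\big(F_{\theta_K},\ \operatorname{argmin}_{\cH}\cL\big)\to0
\quad\text{whenever}\quad \cL_K(\theta_K)-\inf_\theta\cL_K(\theta)\to0 .
\]
\end{thm}

Thus the solutions of the two schemes approach the same compact set of predictors. When that set is a single point, the distance between the two solutions tends to zero. A model with a single parameter value always has finite capacity, since its superlevel sets form finitely many chains. For such a model we recover Theorems 2 and 5 of \cite{dat}, with almost sure convergence.

\subsection{A Polynomial Rate for ReLU Networks}

A set is \emph{semialgebraic} if it is a finite Boolean combination of polynomial inequalities, and a map is semialgebraic if its graph is. Call a pair $\mathbf x=(x,x')$ \emph{active} if $\nu(\{\mathbf x\}\times[0,1])>0$. We use three conditions.

\medskip\noindent\textbf{(P1) Piecewise polynomial network.} The loss is cross-entropy, $\Theta$ is semialgebraic, and $F_\theta=\operatorname{softmax}(f_\theta)$. The set $\Theta\times\R^n$ has a finite semialgebraic partition on each part of which $f_\theta(u)$ is polynomial in $(\theta,u)$.

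This holds for any fixed architecture made of affine or convolutional layers, ReLU or leaky ReLU units, pooling and skip connections, with all weights free. It implies finite capacity.

\medskip\noindent\textbf{(P2) Regular policy.} There are $a>0$ and an integer $b\ge1$ such that
\[
a|I|^b\le\nu(\{\mathbf x\}\times I)\le|I|^{1/b}/a
\]
for every active pair $\mathbf x$ and every interval $I\subseteq[0,1]$.

This holds whenever $P^\DAT$ is a Beta distribution. The lower bound follows by integrating over the middle third of $I$, and the upper bound from H\"older's inequality. MixUp with policy $\mathrm B(\alpha,\alpha)$ has $P^\DAT=\mathrm B(\alpha+1,\alpha)$, so all policies in the experiments of \cite{dat} are regular.

\medskip\noindent\textbf{(P3) Regular test distribution.} The distribution $\pi$ is the image, under a semialgebraic map $\psi$, of a distribution with bounded density on a cube $[0,1]^q$, $q\ge1$.

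This includes every finite test set and every bounded density of bounded support.

\medskip
The next lemma is the main step. It says that the part of the loss lost in truncation can be removed at a polynomially small cost, while staying in the closure of the same architecture.

\begin{lem}\label{lem:repair}
Under (P1)--(P3), there are $\kappa\in(0,1)$, $C$ and $R_0$ with the following property. If $R\ge R_0$ and $\cL^{[R]}(F_\theta)\le R^\kappa$, then some $G\in\cH$ satisfies
\[
g_G\le R\ \ \nu\text{-a.e.},\qquad d(F_\theta,G)\le CR^{-\kappa},\qquad \cL(G)\le\cL^{[R]}(F_\theta)+CR^{-\kappa}.
\]
\end{lem}

The proof has two parts. A semialgebraic argument removes the region where the loss exceeds $M$, provided its length is below $M^{-B}$ for a large constant $B$. A first-moment bound only shows that this region has probability of order $1/M$, which is not enough. But synthesized inputs lie on finitely many line segments, along which the network has boundedly many polynomial pieces. The heights of these pieces must skip a long range of scales, and choosing $M$ at the bottom of that range gives the required length.

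\begin{thm}\label{thm:poly}
Under (P1)--(P3), there are $c>0$ and $K_0$ such that for every $K\ge K_0$, with probability at least $1-2\exp(-K^{1/3}/2)$, the landscapes $\cE^\Mix_K$, $\cE^\DAT_K$ and $\cE$ are pairwise $K^{-c}$-close.
\end{thm}

The constants depend on the architecture, the data, the scheme and $\pi$, and we do not compute them. No weight bound enters, and the model need not be able to fit the targets. Under (P1) every network has finite expected loss, so Lemma \ref{lem:close} applies for large $K$. The optimal values of MixUp and DAT then differ by at most $K^{-c}$. Moreover, each $\eta$-optimal network of either scheme is within distance $K^{-c}$ of an $(\eta+2K^{-c})$-optimal network of the other.

\subsection{Networks with an Output Floor}

If the architecture may be changed slightly, large losses can be removed by the familiar device of smoothing the output. We say that a cross-entropy model \emph{has an output floor} if, together with $F$, it contains $(1-\eta)F+\eta\mathbf 1/|\cY|$ for every $\eta\in[0,1]$. One extra trainable parameter achieves this.

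\begin{thm}\label{thm:floor}
Suppose that a model of finite capacity has an output floor. For any scheme, any $\pi$, any $K\ge2$ and any $\delta\in(0,1)$, with probability at least $1-\delta$, the landscapes $\cE^\Mix_K$ and $\cE^\DAT_K$ are $\epsilon$-close for
\[
\epsilon=\frac2K+2\log(K|\cY|)\left(C_0\sqrt{\frac VK}+\sqrt{\frac{\log(2/\delta)}{2K}}\right).
\]
\end{thm}

\section{Lower Bounds}

\subsection{Setup}

All our examples use standard MixUp with cross-entropy on two points. Let $\cD=\{0,1\}\subset\R$ and $t(x)=x$. Let the pair be uniform on $\{(0,1),(1,0)\}$, let $\lambda$ be independent and uniform, and let $\pi$ be uniform on $[0,1]$. Then MixUp trains on uniform inputs $U_k$ with soft labels $U_k$, while DAT trains on uniform inputs $U'_k$ with labels $Y_k\sim\mathrm{Ber}(U'_k)$. Conditions (P2) and (P3) hold. With logit $z$ for class $1$ and label $y\in[0,1]$, the loss is
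\[
\chi(z,y):=\log(1+e^z)-yz .
\]

\subsection{Results}

\noindent\textbf{Finite capacity cannot simply be dropped.} ReLU networks of unlimited width can take arbitrary values at finitely many inputs. For this class the infimal DAT loss is $0$. The infimal MixUp loss is the average binary entropy of the $U_k$, which tends to $1/2$.

\medskip\noindent\textbf{Uniform convergence in $\theta$ fails.} For a constant logit $\theta\in\R$,
\[
\cL^\Mix_K(\theta)-\cL^\DAT_K(\theta)=\theta Z_K,\qquad Z_K:=\frac1K\sum_{k=1}^K(Y_k-U_k).
\]
Since $Z_K\ne0$ almost surely, the difference is unbounded for every $K$.

\medskip\noindent\textbf{The exponent in Theorem \ref{thm:floor} is optimal.} The same model has an output floor. As functions of the predicted probability, both losses are $5$-Lipschitz on $[0.7,0.8]$, and at $3/4$ they differ by $|Z_K|\log3$. So $\epsilon$-closeness with $\epsilon\le0.1$ forces $|Z_K|\log3\le4\epsilon$. For independent runs, $\sqrt KZ_K$ has a nondegenerate normal limit.

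\medskip\noindent\textbf{Slow convergence.} Consider two ReLU units that share a parameter $\tau\ge256$:
\begin{equation}\label{eq:net}
f_\tau(u)=\big(1-\tau(1-u)\big)_+-w^{-3}\big(1-u/w\big)_+,\qquad w=w(\tau).
\end{equation}
If $w=\tau^{-m}$ for an integer $m\ge2$, this model satisfies (P1). If $w=e^{-\tau}$, it still has finite capacity.

\begin{thm}\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following hold for the model (\ref{eq:net}).
\begin{enumerate}
\item[(a)] With probability tending to $1$,
\[
\inf_\tau\cL^\Mix_K(\tau)-\inf_\tau\cL^\DAT_K(\tau)\ \ge\
\begin{cases}c_0K^{-2/(3m)}&\text{if }w=\tau^{-m},\\ c_0/\log K&\text{if }w=e^{-\tau}.\end{cases}
\]
\item[(b)] With probability tending to $1$, every $\tau$ that is $(1/K)$-optimal for DAT has $\cL^\Mix_K(\tau)\ge1$.
\item[(c)] Both infima tend to $\log2$ almost surely, whereas $\cL(F_\tau)>40$ for every $\tau$.
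\end{enumerate}
\end{thm}

By (a) and Lemma \ref{lem:close}, Theorem \ref{thm:poly} has no universal exponent, and it does not extend to all models of finite capacity. By (b) and (c), the weights that solve one problem can be far from optimal for the other, so passing to a counterpart network is necessary. By (c), the closure $\cH$ is necessary as well: neither optimal value converges to the infimum of the expected loss over $\Theta$.

\section{Concluding Remarks}

We have extended the equivalence of Untied MixUp and DAT from a fixed parameter to whole landscapes and their solutions, without constraining the weights. The results concern the optimization problems, and do not describe the path of any particular optimizer. The exponent produced by the proof of Theorem \ref{thm:poly} is very small. Theorem \ref{thm:lower} shows that it must be small for some networks, but those networks share weights. Whether fully connected ReLU networks with independent weights admit a universal exponent is left open.

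\clearpage
\section*{Supplementary Materials}

We work on a complete probability space, so that suprema over $\Theta$ of jointly Borel functions are measurable. We use the following standard facts. For (V1) and (V2) see \cite[Section 8.3]{vershynin}, and for (S1)--(S3) see \cite[Chapter 2]{bcr}.
\begin{itemize}
\item[(V1)] A set family of finite VC dimension is totally bounded in $L^1$ of any probability measure. Rounding function values to a finite grid extends this to any uniformly bounded family of functions whose superlevel sets have finite VC dimension.
\item[(V2)] On a set family of VC dimension at most $V$, the expected largest deviation between the empirical measure of $K$ i.i.d.\ draws and their law is at most $C_0\sqrt{V/K}$.
\item[(S1)] A set defined from semialgebraic sets by Boolean operations and real quantifiers is semialgebraic.
\item[(S2)] In a semialgebraic family of subsets of $\R$, each member is a union of boundedly many intervals. Points count as intervals.
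\item[(S3)] A real semialgebraic function of $M\in[2,\infty)$ is bounded by a power of $M$ for all large $M$.
\end{itemize}

\subsection*{Proof of Lemma \ref{lem:basic}:}

(a) By (V1), applied to each coordinate, the model is totally bounded in $L^1(\rho)$. So $\cH$ is compact. Its members are a.e.\ limits of predictors, and therefore have Borel versions with values in $\cZ$. The function $\ell_y\wedge M$ is bounded and uniformly continuous, and the law of $u(\omega)$ is at most $2\rho$. Hence $\cL^{[M]}$ is continuous, and $\cL=\sup_M\cL^{[M]}$ is lower semicontinuous.

(b) For DAT, (V2) gives $\mathbb E\Delta_K\le C_0\sqrt{V/K}$. For MixUp, replace each $\omega_k$ by an independent draw from $\xi_{\omega_k}$. The new cases are i.i.d.\ with law $\nu$, and their empirical measure has conditional expectation $\nu^\Mix_K$ given $\omega_1,\ldots,\omega_K$. Jensen's inequality then gives the same bound on $\mathbb E\Delta_K$. In either scheme, changing one draw changes $\Delta_K$ by at most $1/K$, so McDiarmid's inequality \cite{mcdiarmid} gives the tail bound. The last claim follows from $g\wedge M=\int_0^M\mathbf 1\{g>s\}\,ds$.

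(c) Choose $F_{\theta_j}\to G$ both in $d$ and $\rho$-a.e. By continuity of the $\ell_y$, we have $g_{\theta_j}\to g_G$ outside a $\nu$-null set. Since $\mathbb E\nu_K=\nu$, almost surely no $\nu_K$ gives this set positive mass. \hfill$\Box$

\subsection*{Proof of Lemma \ref{lem:close}:}

(a) If $s\le1/(2\epsilon)$, then $s+\epsilon\le1/\epsilon$, so the definition can be applied twice.

(b) Applying the definition to nearly optimal pairs gives $v'\le v+\epsilon<1/\epsilon$, and then $v\le v'+\epsilon$. A pair of loss at most $v+\eta$ has a counterpart of loss at most $v+\eta+\epsilon\le v'+\eta+2\epsilon$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{thm:main}:}

By Lemma \ref{lem:close}(a), it suffices to compare each scheme with $\cE$ for each rational $\epsilon\in(0,1/2]$. Lemma \ref{lem:basic}(b) and the Borel--Cantelli lemma give $\Delta_K\to0$ almost surely.

\emph{From the scheme to $\cE$.} We claim that for some $R$, every $\theta$ with $\cL^{[R]}(F_\theta)\le1/\epsilon+1$ admits $G\in\cH$ with
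\[
d(F_\theta,G)\le\epsilon,\qquad \cL(G)\le\cL^{[R]}(F_\theta)+\epsilon/2 .
\]
Otherwise there is a counterexample $\theta_R$ for each positive integer $R$. Along a subsequence, $F_{\theta_R}\to G\in\cH$ and $\cL^{[R]}(F_{\theta_R})\to s<\infty$. For fixed $M$ we have $\cL^{[M]}(G)=\lim\cL^{[M]}(F_{\theta_R})\le s$, so $\cL(G)\le s$. Then $G$ serves for $\theta_R$ far along the subsequence, a contradiction.

For large $K$ we have $R\Delta_K\le\epsilon/2$, and hence $\cL^{[R]}(F_\theta)\le\cL_K(\theta)+\epsilon/2$ for all $\theta$. The claim now provides the required counterpart whenever $\cL_K(\theta)\le1/\epsilon$.

\emph{From $\cE$ to the scheme.} The set $\{(G,\cL(G)):\cL(G)\le1/\epsilon\}$ lies in the compact set $\cH\times[0,1/\epsilon]$. So there are finitely many $G_i\in\cH$ of finite loss such that each $G$ with $\cL(G)\le1/\epsilon$ satisfies $d(G,G_i)\le\epsilon/2$ and $\cL(G_i)\le\cL(G)+\epsilon/3$ for some $i$.

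The quantity $\nu_K(g_{G_i})$ is an average of i.i.d.\ nonnegative variables with mean $\cL(G_i)$. By the strong law, almost surely it is at most $\cL(G_i)+\epsilon/3$ for all $i$ and all large $K$. For each such $K$, the measure $\nu_K$ has finitely many atoms. Lemma \ref{lem:basic}(c) therefore supplies $\theta$ with $d(F_\theta,G_i)\le\epsilon/2$ and $\cL_K(\theta)\le\nu_K(g_{G_i})+\epsilon/3$. This is the required counterpart of $G$.

\emph{Values and solutions.} The minimum $v$ is attained by Lemma \ref{lem:basic}(a). If it is finite, Lemma \ref{lem:close}(b) gives $\inf\cL_K\to v$. An asymptotically optimal sequence $\theta_K$ has counterparts $G_K\in\cH$ with $d(F_{\theta_K},G_K)\to0$ and $\cL(G_K)\to v$. By lower semicontinuity, every limit point of $(G_K)$ minimizes $\cL$. Compactness of $\cH$ finishes the proof. \hfill$\Box$

\subsection*{Proof of Lemma \ref{lem:repair}:}

Constants in this proof depend on the model, the data, the scheme and $\pi$, but never on $\theta$, $M$ or $R$. We consider active pairs only. For $\omega=(x,x',\lambda)$, put
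\[
h_\theta(\omega):=\max_y f_\theta(u(\omega))_y-f_\theta(u(\omega))_{t(x)}.
\]
This function is semialgebraic, and $0\le h_\theta\le g_\theta\le h_\theta+\log|\cY|$. For $M\ge2$, write $M':=M+\log|\cY|$.

\medskip\noindent\emph{Step 1: a semialgebraic substitute for softmax.}
Let $\sigma(z):=z/(1+|z|)$, and let $\sigma_\theta(u)$ be the array with entries $\sigma(f_\theta(u)_j-f_\theta(u)_y)$ for $j,y\in\cY$.

Fix $y$ and put $z_j:=f_j-f_y$ for $j\ne y$. Regard $F_y=(1+\sum_je^{z_j})^{-1}$ and $g=-\log F_y$ as $C^1$ functions of the coordinates $\sigma_j:=\sigma(z_j)$, which range over an open cube. Since $dz_j/d\sigma_j=(1+|z_j|)^2$,
\[
\Big|\frac{\partial F_y}{\partial\sigma_j}\Big|\le(1+|z_j|)^2e^{-|z_j|}\le2,\qquad
\Big|\frac{\partial g}{\partial\sigma_j}\Big|\le(1+|z_j|)^2\min(1,e^{z_j}).
\]
Where $g\le M'$ we have $z_j\le M'$, so the second bound is at most $(1+M')^2$. Integrating along line segments in the cube shows that $F_y$ and $g\wedge M'$ are Lipschitz in the sup norm, with constants $2|\cY|$ and $|\cY|(1+M')^2$. Consequently, for all $M\ge2$,
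\begin{equation}\label{eq:lip}
d(F_\theta,F_{\theta'})+\big|\cL^{[M']}(F_\theta)-\cL^{[M']}(F_{\theta'})\big|\le C_1M^2\int\|\sigma_\theta-\sigma_{\theta'}\|_\infty\,d\rho .
\end{equation}

\medskip\noindent\emph{Step 2: a semialgebraic substitute for the distance.}
By a \emph{chart} we mean one of the maps $\lambda\mapsto u(\mathbf x,\lambda)$ on $[0,1]$, or the map $\psi$ on $[0,1]^q$. For $\epsilon\in(0,1)$, write $\theta\approx_\epsilon\theta'$ if, for every chart $\phi$, the set
\[
E:=\{\zeta:\|\sigma_\theta(\phi(\zeta))-\sigma_{\theta'}(\phi(\zeta))\|_\infty>\epsilon\}
\]
contains no closed axis-parallel cube of side $\epsilon$. By (S1), this relation is semialgebraic in $(\theta,\theta',\epsilon)$. It has two properties.

(i) \emph{For each $\epsilon$, the set $\Theta$ splits into finitely many classes, with $\theta\approx_\epsilon\theta'$ for any two members of a class.} The superlevel sets of the entries of $\sigma_\theta\circ\phi$ form a semialgebraic family, which has finite VC dimension. By (V1), we can choose finitely many classes within which $\int\|\sigma_\theta\circ\phi-\sigma_{\theta'}\circ\phi\|_\infty\,d\zeta\le\epsilon^{q+1}$ for every chart. A cube of side $\epsilon$ in $E$ would make this integral larger.

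(ii) \emph{If $\theta\approx_\epsilon\theta'$, then $\int\|\sigma_\theta-\sigma_{\theta'}\|_\infty\,d\rho\le C_2\epsilon^{1/b}$.} For a segment chart, (S2) shows that $E$ consists of boundedly many intervals, each of length at most $\epsilon$. By (P2), its $\nu$-measure is $O(\epsilon^{1/b})$.

For the chart $\psi$, let $\mathbf e_i$ be the coordinate vectors and define
\[
E_0:=E,\qquad E_i:=\{\zeta:\zeta+[0,\epsilon]\mathbf e_i\subseteq E_{i-1}\},\quad i=1,\ldots,q.
\]
These sets form semialgebraic families in $(\theta,\theta',\epsilon)$. By (S2), each line parallel to $\mathbf e_i$ meets $E_{i-1}$ in boundedly many intervals, and each interval loses length at most $\epsilon$ in passing to $E_i$. By Fubini's theorem, $E_{i-1}\setminus E_i$ has volume $O(\epsilon)$. The set $E_q$ is empty, since its points are corners of cubes of side $\epsilon$ in $E$. So $E$ has volume $O(\epsilon)$, and by (P3) it has probability $O(\epsilon)$.

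The integrand in (ii) is thus at most $\epsilon$ outside a set of $\rho$-measure $O(\epsilon^{1/b})$, and it is at most $2$ everywhere. This proves (ii).

\medskip\noindent\emph{Step 3: removing a very short region of large loss.}
Let $S(M,\delta)$ be the set of $\theta\in\Theta$ such that, for each $\mathbf x$, the set $\{\lambda:h_\theta(\mathbf x,\lambda)>M\}$ contains no closed interval of length $\delta$. The set $S(M,\delta)$ shrinks as $\delta$ decreases. Call $(M,\delta)\in[2,\infty)\times(0,1]$ \emph{good} if
\[
\forall\theta\in S(M,\delta)\quad\forall\delta'>0\quad\exists\theta'\in S(M,\delta'):\qquad\theta\approx_{M^{-3b}}\theta'.
\]
By (S1), the good pairs form a semialgebraic set. Decreasing $\delta$ preserves goodness.

For every $M$, some $\delta$ is good. Indeed, take the classes of (i) with $\epsilon=M^{-3b}$. The finite collection of classes that meet $S(M,\delta)$ shrinks as $\delta$ decreases, so it is constant for all $\delta\le\delta_0$, for some $\delta_0\in(0,1]$. Then $(M,\delta_0)$ is good. This includes the case where the collection is empty.

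Hence $\delta^*(M):=\sup\{\delta:(M,\delta)\text{ is good}\}$ is positive and semialgebraic. Applying (S3) to $1/\delta^*$, we obtain an integer $B\ge1$ and a number $M_*\ge2$ such that $M^{-B}<\delta^*(M)$ for $M\ge M_*$. So $(M,M^{-B})$ is good for these $M$.

Let $M\ge M_*$ and $\theta\in S(M,M^{-B})$. Choose $\theta_j\in S(M,1/j)$ with $\theta\approx_{M^{-3b}}\theta_j$. After passing to a subsequence, $F_{\theta_j}$ converges to some $G\in\cH$, both in $d$ and $\rho$-a.e. By (S2) and (P2),
\[
\nu\{g_{\theta_j}>M'\}\le\nu\{h_{\theta_j}>M\}=O(j^{-1/b}).
\]
Fatou's lemma gives $g_G\le M'$ $\nu$-a.e., and so $\cL(G)=\cL^{[M']}(G)$. By (ii), the right side of (\ref{eq:lip}) with $\theta'=\theta_j$ is at most $C_1C_2M^2M^{-3}$. Letting $j\to\infty$ and putting $C:=C_1C_2$, we obtain
\begin{equation}\label{eq:repair}
g_G\le M'\ \ \nu\text{-a.e.},\qquad d(F_\theta,G)\le C/M,\qquad \cL(G)\le\cL^{[M']}(F_\theta)+C/M .
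\end{equation}

\medskip\noindent\emph{Step 4: choosing the scale $M$.}
For each $\mathbf x$, partition $\Theta\times[0,1]$ according to the part in (P1) that contains $(\theta,u(\mathbf x,\lambda))$ and the first label that attains the maximum in $h_\theta$. By (S2), there are integers $N,r\ge1$ with the following property. For every $\theta$, the segments $\{\mathbf x\}\times[0,1]$ split into at most $N$ intervals in total, on each of which $h_\theta$ is a polynomial in $\lambda$ of degree at most $r$. Call these intervals \emph{pieces}, and call the supremum of $h_\theta$ on a piece its \emph{height}. Put
\[
A:=b(B+1)+1,\qquad\kappa:=A^{-(N+1)},\qquad M_i:=R^{\kappa A^i}\quad(0\le i\le N+1).
\]
Thus $M_0=R^\kappa$, $M_{i+1}=M_i^A$ and $M_{N+1}=R$.

Suppose that $\cL^{[R]}(F_\theta)\le R^\kappa$. There are at most $N$ heights, so one of the $N+1$ disjoint ranges $(M_i,M_{i+1}]$ contains none. Let $M:=M_i$ for this range. Every piece of height greater than $M$ then has height $H>M^A$.

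Consider such a piece $\{\mathbf x\}\times I$ with $|I|>0$. Markov's polynomial inequality \cite{be} states that a polynomial of degree at most $r$, bounded by $H$ in absolute value on $I$, has derivative at most $2r^2H/|I|$ in absolute value there. It applies because $0\le h_\theta\le H$ on the piece. Starting from a point of the closure of $I$ where the polynomial equals $H$, we find a subinterval of length $|I|/(4r^2)$ on which $h_\theta\ge H/2$. Since $M^A\le R$, we have $g_\theta\wedge R\ge M^A/2$ on this subinterval. By (P2),
\[
M\ \ge\ R^\kappa\ \ge\ \cL^{[R]}(F_\theta)\ \ge\ \frac{M^A}2\,a\Big(\frac{|I|}{4r^2}\Big)^b .
\]
As $(A-1)/b=B+1$, this gives $|I|\le4r^2(2/a)^{1/b}M^{-B-1}$.

The set $\{h_\theta>M\}$ therefore has total length at most $4Nr^2(2/a)^{1/b}M^{-B-1}$. Since $M\ge R^\kappa$, we can choose $R_0$, independently of $\theta$, so that for $R\ge R_0$ this length is less than $M^{-B}$, and also $M\ge M_*$ and $M'\le M^A\le R$. Then $\theta\in S(M,M^{-B})$, and (\ref{eq:repair}) gives all three conclusions of the lemma. \hfill$\Box$

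\subsection*{Proof of Theorem \ref{thm:poly}:}

Take $\kappa$, $C$ and $R_0$ from Lemma \ref{lem:repair}, and put $R:=K^{1/6}$, $c:=\kappa/7$ and $\epsilon:=K^{-c}/2$. For all large $K$,
\[
R\ge R_0,\qquad \frac1\epsilon+1\le R^\kappa,\qquad CR^{-\kappa}+K^{-1/6}\le\frac\epsilon2,\qquad C_0\sqrt{\frac VK}\le\frac{K^{-1/3}}2 .
\]
Fix one of the two schemes. By Lemma \ref{lem:basic}(b), with probability at least $1-\exp(-K^{1/3}/2)$ we have $\Delta_K\le K^{-1/3}$, that is, $R\Delta_K\le K^{-1/6}$. We show that almost surely on this event, the landscape of the scheme is $\epsilon$-close to $\cE$. A union bound and Lemma \ref{lem:close}(a) then prove the theorem.

\emph{From the scheme to $\cE$.} If $\cL_K(\theta)\le1/\epsilon$, then
\[
\cL^{[R]}(F_\theta)\le\cL_K(\theta)+K^{-1/6}\le R^\kappa .
\]
Lemma \ref{lem:repair} gives $G\in\cH$ with $d(F_\theta,G)\le\epsilon$ and $\cL(G)\le\cL_K(\theta)+\epsilon$.

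\emph{From $\cE$ to the scheme.} Let $\cH_R:=\{G\in\cH:g_G\le R\ \nu\text{-a.e.}\}$. On this set, $\cL=\cL^{[R]}$ is continuous. Fix a countable dense subset $\mathcal C$ of $\cH_R$ that does not depend on the sample. Almost surely, for every $G''\in\mathcal C$, the conclusion of Lemma \ref{lem:basic}(c) holds and $g_{G''}\le R$ at all atoms of $\nu_K$. The sequence $\theta_j$ associated with $G''$ then satisfies
\begin{equation}\label{eq:recover}
\lim_j\cL_K(\theta_j)=\nu_K(g_{G''})=\lim_j\nu_K(g_{\theta_j}\wedge R)\le\lim_j\cL^{[R]}(F_{\theta_j})+R\Delta_K\le\cL(G'')+K^{-1/6}.
\end{equation}

Now let $G\in\cH$ satisfy $\cL(G)\le1/\epsilon$, and put $\eta:=\epsilon/6$. We make four moves.
\begin{enumerate}
\item By continuity of $\cL^{[R]}$, choose $\theta$ with $d(G,F_\theta)\le\eta$ and $\cL^{[R]}(F_\theta)\le\cL(G)+\eta\le R^\kappa$.
\item By Lemma \ref{lem:repair}, choose $G'\in\cH_R$ with $d(F_\theta,G')\le CR^{-\kappa}$ and $\cL(G')\le\cL^{[R]}(F_\theta)+CR^{-\kappa}$.
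\item Choose $G''\in\mathcal C$ with $d(G',G'')\le\eta$ and $\cL(G'')\le\cL(G')+\eta$.
\item By (\ref{eq:recover}), choose $\theta'$ with $d(G'',F_{\theta'})\le\eta$ and $\cL_K(\theta')\le\cL(G'')+K^{-1/6}+\eta$.
\end{enumerate}
Adding the errors gives $d(G,F_{\theta'})\le\epsilon$ and $\cL_K(\theta')\le\cL(G)+\epsilon$. \hfill$\Box$

\subsection*{Proof of Theorem \ref{thm:floor}:}

Given $\theta$, choose $\theta'$ with $F_{\theta'}=(1-1/K)F_\theta+\mathbf 1/(K|\cY|)$, and put $M:=\log(K|\cY|)$. Then $d(F_\theta,F_{\theta'})\le2/K$, $g_{\theta'}\le g_\theta+2/K$ and $g_{\theta'}\le M$. Applying Lemma \ref{lem:basic}(b) to both schemes gives
\[
\cL^\DAT_K(\theta')\le\cL^\Mix_K(\theta')+M(\Delta^\Mix_K+\Delta^\DAT_K)\le\cL^\Mix_K(\theta)+\frac2K+M(\Delta^\Mix_K+\Delta^\DAT_K).
\]
The same holds with the schemes exchanged. It remains to use the tail bound of Lemma \ref{lem:basic}(b) with $s=\sqrt{\log(2/\delta)/(2K)}$ for each scheme. \hfill$\Box$

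\subsection*{Proof of Theorem \ref{thm:lower}:}

On $[0,1]$, the two units in (\ref{eq:net}) have the disjoint supports $[1-1/\tau,1]$ and $[0,w]$. Since $\chi(0,y)=\log2$, for either scheme we can write
\[
\cL_K(\tau)=\log2+D^+_K(\tau)+D^-_K(\tau),
\]
where $D^+_K$ and $D^-_K$ are the changes in the average loss caused by the first and second unit. In both schemes, the label at input $u$ has mean $u$. Substituting $z=1-\tau(1-u)$ gives
\[
\mathbb ED^+_K(\tau)=-\frac{\beta_0}\tau+\frac1{6\tau^2},\qquad \beta_0:=\int_0^1\big(\log2-\log(1+e^{-z})\big)dz>0 .
\]
The model consisting of the first unit alone has finite capacity and loss at most $2$. So Lemma \ref{lem:basic}(b) gives $\sup_\tau|D^+_K(\tau)-\mathbb ED^+_K(\tau)|=O_P(K^{-1/2})$.

For large $K$, define $\tau_1<\tau_2$ by $w(\tau_1)=K^{-2/3}$ and $w(\tau_2)=K^{-3/4}$. Both tend to infinity, and $\tau_2\le K^{3/8}$. Hence $K^{-1/2}=o(1/\tau_2)$.

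\emph{Both schemes, $\tau\ge\tau_2$.} Losses are nonnegative, so $-D^-_K(\tau)$ is at most $\log2$ times the fraction of inputs in $[0,K^{-3/4}]$. This fraction is $O_P(K^{-3/4})$. Therefore
\begin{equation}\label{eq:large}
\inf_{\tau\ge\tau_2}\cL_K(\tau)\ge\log2-\frac{\beta_0+o_P(1)}{\tau_2}.
\end{equation}

\emph{DAT, $\tau=\tau_1$.} The probability that some input in $[0,K^{-2/3}]$ has label $1$ is at most $K\cdot K^{-4/3}/2$, which tends to $0$. If there is no such input, then $D^-_K(\tau_1)\le0$. Therefore, with probability tending to $1$,
\begin{equation}\label{eq:dat}
\cL^\DAT_K(\tau_1)\le\log2-\frac{\beta_0+o_P(1)}{\tau_1}.
\end{equation}

\emph{MixUp, $\tau<\tau_2$.} Here $K^{-3/4}<w\le1/256$. Let $l$ range over the integer powers of $2$ in $(K^{-3/4}/8,\,1/2]$. By Chebyshev's inequality, the fraction of inputs in $[l,2l]$ is less than $l/2$ with probability at most $4/(Kl)$. These probabilities sum to at most $64K^{-1/4}$. Suppose that none of these events occurs. Given $\tau$, choose $l$ with $w/8<l\le w/4$. For $u\in[l,2l]$,
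\[
\chi(f_\tau(u),u)\ge-uf_\tau(u)\ge\frac w8\cdot\frac{w^{-3}}2,
\]
and at least a fraction $w/16$ of the inputs lie in this interval. So with probability tending to $1$,
\begin{equation}\label{eq:mix}
\cL^\Mix_K(\tau)\ge\frac1{256w}\ge1\qquad\text{for all }\tau<\tau_2 .
\end{equation}

(a) By (\ref{eq:large})--(\ref{eq:mix}), the difference of the infima is at least $\beta_0(1/\tau_1-1/\tau_2)-o_P(1/\tau_1)$. If $w=\tau^{-m}$, then $\tau_1=K^{2/(3m)}$ and $\tau_1/\tau_2\to0$. If $w=e^{-\tau}$, then $\tau_1=\frac23\log K$ and $1/\tau_1-1/\tau_2=1/(6\log K)$. In both cases we may take $c_0=\beta_0/7$.

(b) The same comparison of (\ref{eq:large}) with (\ref{eq:dat}) shows that, with probability tending to $1$, no $\tau\ge\tau_2$ is $(1/K)$-optimal for DAT. Now apply (\ref{eq:mix}).

(c) For every $\tau$,
\[
\cL(F_\tau)\ge\int_0^wu\,w^{-3}(1-u/w)\,du=\frac1{6w}>40 .
\]
The map $\tau\mapsto F_\tau$ is continuous in $d$, and $F_\tau$ tends to the constant predictor $(1/2,1/2)$ as $\tau\to\infty$. So $\cH$ consists of the model together with this predictor, whose loss is $\log2$. Thus $\min_\cH\cL=\log2$, and Theorem \ref{thm:main} gives the convergence of both infima. \hfill$\Box$

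\end{document}
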